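\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\seg}{\underline}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\MV}{V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Zonoid volumes, random determinants and the first two intrinsic volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a zonoid in $\R^m$, let $\Delta$ be $\binom m2$ times the relative deficit in Minkowski's inequality between its first two intrinsic volumes. We prove that the ratio of its volume to that of the ball with the same mean width is $e^{-\Delta}+O(\Delta^{3/2}+m^{-4/3})$, with an absolute constant, and that this ratio tends to one if and only if $\Delta\to0$. As $m\to\infty$, the error tends to zero for all values of $\Delta$ if the zonoid comes from an isotropic vector whose norm and quadratic forms are concentrated. We deduce an asymptotic formula for the expected absolute determinant of a matrix with iid columns, under moment conditions that require no independence inside a column. Finally, we show that $m$ iid unit vectors in $\R^m$ are linearly dependent with probability at most $C\Delta+o(1)$. In particular, Koml\'os' invertibility theorem holds for iid columns of $6$--wise independent signs, while $5$--wise independence is not enough.
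\end{abstract}

\maketitle

\section{Introduction}

An integrable random vector $X\in\R^m$ determines a convex body $\EE\seg X$, its \emph{Vitale zonoid}, with support function $u\mapsto\frac12\EE|\langle u,X\rangle|$. Every centered zonoid is of this form. If $X_1,\ldots,X_m$ are iid copies of $X$, then $\EE|\det(X_1,\ldots,X_m)|=m!\vol_m(\EE\seg X)$, see~\cite{Vitale}.

Mathis proves in~\cite{Mathis} that the zonoid of a non--centered Gaussian vector lies between an ellipsoid $\mathcal E$ and $b_\infty\mathcal E$, where $b_\infty\approx0.91$. Such an inclusion locates the volume only up to the factor $b_\infty^m$. However, an explicit computation in the same paper shows that the true loss is at most a factor that tends to $\sqrt{2/\pi}$. A zonoid can thus stay away from all ellipsoids, see~\cite{RZ}, and still behave like one as far as the volume is concerned. In this paper we find the condition behind this behaviour for arbitrary zonoids.

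Let $B_m$ be the unit ball and $\kappa_m$ its volume. For a zonoid $Z\subset\R^m$, $m\ge2$, that is not a point, let $w_j(Z):=\MV(Z[j],B_m[m-j])/\kappa_m$ be its $j$--th intrinsic volume, normalized to be $1$ on $B_m$. We put
\begin{equation}
R:=\frac{w_m}{w_1^m},\qquad \delta:=1-\frac{w_2}{w_1^2},\qquad \Delta:=\binom m2\delta .
\end{equation}
The number $R$ is the volume of $Z$ divided by that of the ball with the same mean width. Urysohn's inequality says that $R\le1$, and Minkowski's that $\delta\geq0$. If $Z=\EE\seg X$, then $R$ involves $m$ copies of $X$, whereas $\Delta$ only depends on $\EE\|X\|$ and $\EE\|X_1\wedge X_2\|$.

Our main result compares the two, see Theorem~\ref{thm:main} and Corollary~\ref{cor:criterion}.

\begin{mainthm}\label{A}
There is an absolute constant $C$ such that every zonoid in $\R^m$ satisfies
\begin{equation}
\left|R-e^{-\Delta}\right|\le C\left(\Delta^{3/2}+m^{-4/3}\right).
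\end{equation}
Along any sequence of zonoids, of any dimensions, $R\to1$ if and only if $\Delta\to0$.
\end{mainthm}

The exponent $3/2$ is optimal. Reverse inequalities for zonoids were proved by Ball~\cite{Ball}, Hug and Schneider~\cite{HS} and B\"or\"oczky and Hug~\cite{BH}; their extremal cases are far from the ball. The closest result seems to be that of Paouris, Pivovarov and Valettas~\cite{PPV}, who show that $w_j^{1/j}$ is almost constant over a long range of $j$. Theorem~\ref{A} reaches $j=m$, and it estimates the volume itself and not its $m$--th root.

Theorem~\ref{A} is informative when $\Delta$ is small. For bounded $\Delta$ we need a hypothesis. Let $K(X)$ be the supremum of $\Var\langle AX,X\rangle$ over symmetric matrices $A$ of Hilbert--Schmidt norm one. We consider sequences of random vectors $X\in\R^m$, $m\to\infty$, not necessarily centered, such that
\begin{equation}\label{eq:H}
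\EE[XX^t]=I,\qquad \Var\|X\|=O(1),\qquad K(X)=o(m).
\end{equation}
We obtain the following, see Theorem~\ref{thm:bounded}.

\begin{mainthm}\label{B}
Under~\eqref{eq:H}, the zonoids $\EE\seg X$ satisfy $R-e^{-\Delta}\to0$.
\end{mainthm}

By a theorem of Lewis~\cite{Lewis}, every full dimensional zonoid is a linear image of some $\EE\seg X$ with $\EE[XX^t]=I$ and $\|X\|=\sqrt m$, and then $K(X)\le m$. In this position, \eqref{eq:H} only asks to improve on the trivial bound. Conditions of this type are used for the Marchenko--Pastur law, see~\cite{BZ}.

We then apply this to random determinants, see Theorem~\ref{thm:det}. Let $D_m\sim(2/(\pi m))^{1/4}\sqrt{m!}$ be the expected absolute determinant of a standard Gaussian $m\times m$ matrix, and put
\begin{equation}\label{eq:NH}
N:=\frac{\|X\|^2-m}{\sqrt m},\qquad H:=\frac{\langle X_1,X_2\rangle}{\sqrt m}.
\end{equation}

\begin{mainthm}\label{C}
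If~\eqref{eq:H} holds and $N^2$ and $H^4$ are uniformly integrable, then
\begin{equation}\label{eq:C}
\EE|\det(X_1,\ldots,X_m)|\sim D_m\exp\left(-\frac{\EE N^2-2}{8}-\frac{\EE H^4-3}{16}\right).
\end{equation}
\end{mainthm}

Moments of random determinants have been studied since Szekeres and Tur\'an. We refer to~\cite{NV} for the history, to~\cite{BLP} for even moments and to~\cite{CL} for moments of characteristic polynomials. These works assume that all the entries are independent. Theorem~\ref{C} also covers limited independence, sparse columns and tensors, see Corollary~\ref{cor:examples}.

Finally, the same number $\Delta$ controls invertibility, see Theorem~\ref{thm:sing}.

\begin{mainthm}\label{D}
There are an absolute constant $C$ and a sequence $\varepsilon_m\to0$ such that, for every random unit vector $X\in\R^m$,
\begin{equation}
\PP\left(\det(X_1,\ldots,X_m)=0\right)\le C\Delta(\EE\seg X)+\varepsilon_m.
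\end{equation}
\end{mainthm}

This extends the theorem of Koml\'os~\cite{Komlos} to iid columns of $6$--wise independent signs, and $6$ cannot be replaced by $5$. We give no rate for $\varepsilon_m$. For fully independent signs the probability is exponentially small, see~\cite{Tikh}.

The proofs lower the dimension by projecting along one column at a time, a standard device for random determinants~\cite{NV,TV}. The new point is that $\delta$ is almost a martingale along this process (Proposition~\ref{prop:key}), so that $\Delta$ decreases like the square of the dimension. This takes the place of the delocalization estimates that usually require independent entries.

\section{The volume of a zonoid}

\subsection{Convex geometry}
Our reference is~\cite{Schneider}. Zonoids are centered and not reduced to a point. Since the dimension varies during the proofs, we work in a Euclidean space of dimension $k\ge2$, with unit ball $B$ and with the uniform probability measure $\sigma$ on its unit sphere. We write $R_j:=w_j/w_1^j$, so that $R=R_k$, $\delta=1-R_2$ and $\Delta=\binom k2\delta$. For a projection of a zonoid onto a subspace, these numbers are computed inside the subspace.

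\begin{proposition}[Properties of intrinsic volumes]\label{prop:w}
Let $Z=\EE\seg X$ have support function $h$, and let $\nabla_S$ be the spherical gradient.
\begin{enumerate}
\item We have $0\le R\le R_j\le1$ for $1\le j\le k$.
\item We have $w_1=\int h\dd\sigma$ and $w_2=\int\left(h^2-\frac1{k-1}\|\nabla_Sh\|^2\right)\dd\sigma$.
\item Up to a factor depending only on $j$ and $k$, $w_j$ equals $\EE\|X_1\wedge\cdots\wedge X_j\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 holds because $w_j^{1/j}$ is non--increasing in $j$, see~\cite[Section~7.4]{Schneider}. Item 2 follows from~\cite[Section~5.3]{Schneider} by integration by parts and approximation. Item 3 is in~\cite{MW}, see also~\cite[Lemma~3.1]{Mathis}.
\end{proof}

The \emph{direction law} of $Z=\EE\seg X$ is the law $\mu$ of $\pm X/\|X\|$, with a uniform sign, under the probability weighted by $\|X\|/\EE\|X\|$. It is the normalized generating measure of $Z$. Every even probability measure on the sphere is a direction law, and we write $\delta(\mu)$ and $\Delta(\mu)$ accordingly. We scale $Z$ so that $w_1=1$. Then
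\begin{equation}\label{eq:h}
h(u)=\int|\langle u,\theta\rangle|\dd\mu(\theta)\Big/\int|\langle u,\theta\rangle|\dd\sigma(\theta).
\end{equation}
Let $t_{k,j}:=\int\|\theta_1\wedge\cdots\wedge\theta_j\|\dd\sigma^{\otimes j}$. We have $\frac12\le t_{k,2}=1-\frac1{2k}+O(k^{-2})$, and $t_{k,3}\ge\frac29$ for $k\geq3$. Let $P_v$ be the orthogonal projection along a unit vector $v$. Comparing $Z$ with $B$ in Proposition~\ref{prop:w}--(3), we get
\begin{equation}\label{eq:wj}
\begin{aligned}
t_{k,j}\,w_j(Z)&=\int\|\theta_1\wedge\cdots\wedge\theta_j\|\dd\mu^{\otimes j},\\
t_{k,j}\,w_{j-1}(P_vZ)&=\int\|v\wedge\theta_2\wedge\cdots\wedge\theta_j\|\dd\mu^{\otimes(j-1)}.
\end{aligned}
\end{equation}
With $\phi(v):=w_1(P_vZ)-1$, and if $Z$ is not a segment, this gives for $2\le j\le k$
\begin{equation}\label{eq:rec}
R_j(Z)=\int(1+\phi(v))^{j-1}R_{j-1}(P_vZ)\dd\mu(v).
\end{equation}
The following rough bound will start our induction.

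\begin{lemma}\label{lem:rough}
We have $1-R\le4k^2\sqrt\delta$.
\end{lemma}

\begin{proof}
The function $f=h-1$ is even and has mean zero, so $\int\|\nabla_Sf\|^2\dd\sigma\ge2k\int f^2\dd\sigma$. Proposition~\ref{prop:w}--(2) gives $\int\|\nabla_Sf\|^2\dd\sigma\le2k\delta$. Hence
\[
\int\|\nabla h(u)-u\|^2\dd\sigma=\int\left(f^2+\|\nabla_Sf\|^2\right)\dd\sigma\le(2k+1)\delta .
\]
We may assume $4k^2\sqrt\delta\le1$. By~\eqref{eq:energy} below, $\int\langle u,\theta\rangle^2\dd\mu\ge\frac1k-\sqrt{2\delta}\ge\frac1{2k}$ for every unit vector $u$. Thus $h\ge1/(2\sqrt k)$ on the sphere, by~\eqref{eq:h}. Since $\nabla h(u)\in Z$ wherever it exists, the gauge of $Z$ satisfies $\|u\|_Z\le1+2\sqrt k\,\|\nabla h(u)-u\|$ almost everywhere. Therefore $R=\int\|u\|_Z^{-k}\dd\sigma\ge1-2k^{3/2}\sqrt{(2k+1)\delta}$.
\end{proof}

\subsection{Moment tensors}
Let $\nu:=\mu-\sigma$, $\lambda:=\mu+\sigma$ and $\nu_n:=\int\theta^{\otimes n}\dd\nu$. This tensor vanishes for $n=0$ and for odd $n$. Tensors and matrices carry the Hilbert--Schmidt norm, and $\nu_n(v^j)$ is the contraction of $\nu_n$ with $j$ copies of $v$. As in the proof of the Welch bounds~\cite{Welch}, writing $a=\langle\theta,\theta'\rangle$, we have
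\begin{equation}\label{eq:welch}
\|\nu_n\|^2=\iint a^n\dd\nu\dd\nu=\iint a^n\dd\mu\dd\mu-\iint a^n\dd\sigma\dd\sigma .
\end{equation}
Expand $1-\sqrt{1-t}=\sum_{j\ge1}\alpha_jt^j$. The $\alpha_j$ are positive and sum to $1$, with $\alpha_1=\frac12$, $\alpha_2=\frac18$ and $\alpha_j\le4\alpha_{j+1}$. By~\eqref{eq:wj},
\begin{equation}\label{eq:energy}
t_{k,2}\,\delta=-\iint\sqrt{1-a^2}\dd\nu\dd\nu=\sum_{j\ge1}\alpha_j\|\nu_{2j}\|^2 .
\end{equation}

We now fix an even integer $p\ge4$, on which the constants $C$ may depend, and a number
\begin{equation}\label{eq:x}
x=\delta+\varepsilon,\qquad\text{where }\varepsilon\ge k^{-p/2}.
\end{equation}
We also define
\begin{equation}
\eta=\eta(\mu):=k^{-2}+\max_{1\le j,l\le p}\ \sup_{\|T\|=\|T'\|=1}\left|\int\langle T,\theta^{\otimes j}\rangle\langle T',\theta^{\otimes l}\rangle\dd\nu\right| .
\end{equation}
By~\eqref{eq:energy},
\begin{equation}\label{eq:eta}
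\|\nu_n\|^2\le C\delta\quad(n\le2p),\qquad\eta\le k^{-2}+C\sqrt\delta .
\end{equation}

\begin{lemma}[Moment estimates]\label{lem:mom}
Let $A$ be a symmetric matrix and $\pi$ an orthogonal projection of rank at most $2$.
\begin{enumerate}
\item $\iint a^p\dd\lambda\dd\lambda\le Cx$.
\item $\int\langle A\theta,\theta\rangle^2\dd\lambda\le C\eta\left(\|A\|^2+(\tr A)^2\right)$, and $\int\|\nu_n(v^2)\|^2\dd\lambda(v)\le C\eta x$ for $2\le n\le2p$.
\item $\int\|\pi\theta\|^4\dd\lambda\le C\eta$ and $\int\|\pi\theta\|^p\dd\lambda\le C\min(\eta,\sqrt x)$.
\item If $f$ is a polynomial of degree less than $p$ on the range of $\pi$, with coefficients bounded by $1$ in orthonormal coordinates, then $|\int f(\pi\theta)\dd\nu|\le C\min(\eta,\sqrt x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\lambda=\nu+2\sigma$, $\int\|\pi\theta\|^{2n}\dd\sigma\le C_nk^{-n}$ and
\[
\int\langle A\theta,\theta\rangle^2\dd\sigma=\frac{(\tr A)^2+2\|A\|^2}{k(k+2)} .
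\]
Together with~\eqref{eq:eta} and the definition of $\eta$, this gives items 1 and 3 and the first half of item 2. For the second half, sum the first over the matrix slices of $\nu_n$, whose traces are the entries of $\nu_{n-2}$. In item 4, monomials of degree $0$ or $1$ have integral zero. A monomial of degree $n\ge2$ is of the form $\langle T,\theta\rangle\langle T',\theta^{\otimes(n-1)}\rangle$ with $\|T\|=\|T'\|=1$, so its integral is at most $\min(\eta,\|\nu_n\|)$ in absolute value.
\end{proof}

In particular, the function $\psi(v):=\int\langle v,\theta\rangle^p\dd\lambda(\theta)$ satisfies
\begin{equation}\label{eq:psi}
\psi\le C\min(\eta,\sqrt x),\qquad\int\psi\dd\lambda\le Cx .
\end{equation}

\subsection{Projection along a random direction}
Let $k\ge3$. Besides $P_vZ$ we need an unweighted projection, which is used only in Section~\ref{sec:sing}. For $\theta$ distributed as $\mu$, let $\mu^v$ be the law of $P_v\theta/\|P_v\theta\|$. When $\theta=\pm v$, this vector is replaced by an independent uniform unit vector of $v^\perp$. The two projections lead to the kernels
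\[
F_1:=\|v\wedge\theta\wedge\theta'\|,\qquad F_0:=\frac{\|v\wedge\theta\wedge\theta'\|}{\|v\wedge\theta\|\,\|v\wedge\theta'\|},
\]
where $F_0:=t_{k-1,2}$ if the denominator vanishes. Both take values in $[0,1]$.

We write $a=\langle\theta,\theta'\rangle$, $b=\langle v,\theta\rangle$ and $c=\langle v,\theta'\rangle$. Each of these involves two of the three vectors. Let $y_a$, $y_b$, $y_c$ be the projection of the remaining vector onto the span of these two. For instance, $b$ and $c$ are linear forms of norm one in $y_a$.

\begin{lemma}[Expansion of the kernels]\label{lem:exp}
For $F=F_0$ or $F=F_1$ we have $F=\Pi+L_a+L_b+L_c+\rho$, with the following properties.
\begin{enumerate}
\item $\Pi$ is a polynomial in $a,b,c$, of degree less than $p$ in each variable, that does not depend on $k$.
\item For fixed $\theta,\theta'$, the function $L_a$ is an even polynomial in $y_a$ of degree less than $p$, with coefficients bounded by $Ca^p$. The analogous statements hold for $L_b$ and $L_c$.
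\item $|\rho|\le C\left(a^p\|y_a\|^p+b^p\|y_b\|^p+c^p\|y_c\|^p\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $F_1^2=1-a^2-b^2-c^2+2abc$, there is an expansion $F=\sum d_{ijl}a^ib^jc^l$ that converges absolutely for $|a|,|b|,|c|\le\frac13$. Let $\Pi$ be the sum of the terms with $i,j,l<p$. We also have
\[
F_1=\sqrt{1-a^2}\sqrt{1-\|y_a\|^2},\qquad
F_0=\frac{\sqrt{1-a^2}\sqrt{1-\|y_a\|^2}}{\sqrt{(1-b^2)(1-c^2)}}=\frac{\sqrt{1-\|y_b\|^2}}{\sqrt{1-c^2}},
\]
and the formulas obtained by symmetry; if $\theta=\pm v$, then $F_0$ is constant in $\theta'$. So, when two vectors are fixed, $F$ is an even function of the projection $y$ of the third, and its derivatives of each order are uniformly bounded on $\|y\|\le\frac12$. Let $\tau_a$ be its Taylor polynomial of degree $p-1$ in $y_a$. As $F$ is bounded, $|F-\tau_a|\le C\|y_a\|^p$ everywhere. Put
\[
L_a:=\tau_a-\sum_{i<p,\ j+l<p}d_{ijl}a^ib^jc^l ,
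\]
and define $L_b,L_c$ in the same way. The coefficients of $L_a$ are bounded. For $|a|\le\frac13$, $L_a$ is the sum of the terms with $i\ge p$ and $j+l<p$. This proves item 2.

If $|a|,|b|,|c|\le\frac13$, then $\rho$ is the sum of the terms in which one exponent is at least $p$ and the other two add up to at least $p$. This gives item 3 in that case. Otherwise, say $|a|>\frac13$. Each of $F-\tau_a$, $\tau_a-L_a-\Pi$, $L_b$ and $L_c$ is bounded by $C\|y_a\|^p$, because $|b|,|c|\le\|y_a\|$. Thus $|\rho|\le Ca^p\|y_a\|^p$. The cases $|b|>\frac13$ and $|c|>\frac13$ are identical.
\end{proof}

\begin{proposition}[The deficit is almost a martingale]\label{prop:key}
Assume that $x$ is smaller than a suitable constant depending on $p$. Then $|\phi|\le\frac12$ and
\begin{equation}\label{eq:phi}
|\phi|\le C\min(\eta,\sqrt x),\qquad\int\phi\dd\mu=-\delta,\qquad\int\phi^2\dd\mu\le C\eta x .
\end{equation}
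Moreover, both for $\delta_v:=\delta(P_vZ)$ and for $\delta_v:=\delta(\mu^v)$, we have
\begin{equation}\label{eq:key}
\delta_v\le Cx,\qquad\left|\int(\delta_v-\delta)\dd\mu(v)\right|\le C\eta x,\qquad\int(\delta_v-\delta)^2\dd\mu(v)\le C\eta x^2 .
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:wj} we have $\int\phi\dd\mu=w_2-1=-\delta$ and $t_{k,2}\,\phi(v)=-\sum_j\alpha_j\nu_{2j}(v^{2j})$. Hence $|\phi|\le C\sum_{2\le n<p}|\nu_n(v^n)|+C\psi$, and~\eqref{eq:phi} follows from Lemma~\ref{lem:mom}--(2), (4) and~\eqref{eq:psi}.

Let $Q(v):=-\iint F\dd\nu(\theta)\dd\nu(\theta')$, where $F=F_0$ or $F_1$. Call a function $g$ on the sphere \emph{negligible} if
\[
|g|\le Cx,\qquad\int g^2\dd\lambda\le C\eta x^2,\qquad\left|\int g\dd\nu\right|\le C\eta x .
\]
For this it suffices that $|g|\le Cx$ and $\int|g|\dd\lambda\le C\eta x$. We claim that $Q$ is the sum of a constant of size $O(x)$ and a negligible function. We go through the terms of Lemma~\ref{lem:exp}.

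A monomial $a^ib^jc^l$ of $\Pi$ contributes a multiple of $g(v)=\langle\nu_{i+j}(v^j),\nu_{i+l}(v^l)\rangle$, and $|g|\le Cx$. This is a constant if $j=l=0$, and it vanishes if $j+l$ is odd. If $j\ge2$, then $g^2\le Cx\|\nu_{i+j}(v^2)\|^2$, and similarly if $l\ge2$. If $j=l=1$, then $g$ is a positive semidefinite quadratic form of trace $\|\nu_{i+1}\|^2$. In these cases Lemma~\ref{lem:mom}--(2) gives $\int g^2\dd\lambda\le C\eta x^2$.

Next, $\int g\dd\nu=\iiint a^ib^jc^l\dd\nu^{\otimes3}$ is symmetric in $i,j,l$. It vanishes if two exponents are zero, because $\nu$ has mass zero. So we may assume $j,l\ge1$. Then $g=\sum_\beta\langle T_\beta,v^{\otimes j}\rangle\langle T'_\beta,v^{\otimes l}\rangle$, where $T_\beta$ and $T'_\beta$ are the slices of $\nu_{i+j}$ and $\nu_{i+l}$. Therefore
\[
\left|\int g\dd\nu\right|\le\eta\sum_\beta\|T_\beta\|\|T'_\beta\|\le\eta\|\nu_{i+j}\|\|\nu_{i+l}\|\le C\eta x .
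\]

The constant term of $L_a$ contributes a constant of size $O(x)$, by Lemma~\ref{lem:mom}--(1). The rest of $L_a$ is bounded by $Ca^p\|y_a\|^2$. Its contribution $g$ thus satisfies $|g|\le Cx$ and, by Minkowski's integral inequality and Lemma~\ref{lem:mom}--(3), $\|g\|_{L^2(\lambda)}\le Cx\sqrt\eta$. Lemma~\ref{lem:mom}--(4) gives $|\int g\dd\nu|\le C\eta x$.

For $L_b$ and $b^p\|y_b\|^p$ we integrate in $\theta'$ first, and for $L_c$ and $c^p\|y_c\|^p$ in $\theta$ first. By Lemma~\ref{lem:mom}--(3), (4), the total contribution $g$ of $L_b$, $L_c$ and $\rho$ satisfies
\[
|g(v)|\le C\min(\eta,\sqrt x)\,\psi(v)+C\iint a^p\|y_a\|^p\dd\lambda\dd\lambda .
\]
By~\eqref{eq:psi} and Lemma~\ref{lem:mom}--(1), (3), we get $|g|\le Cx$ and $\int|g|\dd\lambda\le C\eta x$. This proves the claim. With $\overline Q:=\int Q\dd\sigma$, it yields
\begin{equation}\label{eq:Q}
|Q|\le Cx,\qquad\left|\int(Q-\overline Q)\dd\mu\right|\le C\eta x,\qquad\int(Q-\overline Q)^2\dd\mu\le C\eta x^2 .
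\end{equation}

Take $F=F_1$. Since $\int F_1\dd\sigma(v)=(t_{k,3}/t_{k,2})\sqrt{1-a^2}$, we have $\overline Q=t_{k,3}\delta$. Substituting $\mu=\sigma+\nu$ in~\eqref{eq:wj} gives $w_2(P_vZ)=1+2\phi-Q/t_{k,3}$. Hence
\[
\delta(P_vZ)=\frac{Q/t_{k,3}+\phi^2}{(1+\phi)^2}.
\]
This differs from $Q/t_{k,3}$ by at most $C(x|\phi|+\phi^2)$, a function that is bounded by $Cx$ and has $\mu$--integral at most $C\eta x$. So~\eqref{eq:key} follows from~\eqref{eq:Q}.

Take $F=F_0$. The map $\mu\mapsto\mu^v$ is linear and sends $\sigma$ to the uniform measure, so $\delta(\mu^v)=Q/t_{k-1,2}$ by~\eqref{eq:energy}. To compute $\overline Q$, expand $F_0$ in $y_a$ with remainder $O(\|y_a\|^{p+4})$ and integrate in $v$ against $\sigma$. The constant term is $\sqrt{1-a^2}$. The quadratic term $\frac12\sqrt{1-a^2}(b^2+c^2-\|y_a\|^2)$ has mean zero. Averaging in polar coordinates in the plane of $\theta$ and $\theta'$, the higher terms give $\sqrt{1-a^2}$ times an even polynomial in $a$, of bounded degree and with coefficients $O(k^{-2})$. The remainder gives $O(k^{-p/2-2})$. Since $\alpha_j\le4^i\alpha_{j+i}$, we have $|\iint a^{2i}\sqrt{1-a^2}\dd\nu\dd\nu|\le C_i\delta$. Therefore
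\[
\overline Q=t_{k,2}\,\delta+O(x/k^2)=t_{k-1,2}\,\delta+O(x/k^2),
\]
and~\eqref{eq:key} follows from~\eqref{eq:Q} because $k^{-2}\le\eta$.
\end{proof}

The next statement says that $\exp(-\binom j2\delta)$ almost solves the recursion~\eqref{eq:rec}.

\begin{corollary}\label{cor:step}
Assume that $k^2x\le L$ and that $k$ is large in terms of $L$ and $p$. Let $\delta_v=\delta(P_vZ)$, $2\le j\le k$ and $s\in\{\frac12,\frac32\}$. Then, with $C$ depending on $L$ and $p$,
\begin{gather}
\left|\int(1+\phi)^{j-1}e^{-\binom{j-1}2\delta_v}\dd\mu-e^{-\binom j2\delta}\right|\le Ck^2\eta x,\label{eq:step1}\\
\int(1+\phi)^{j-1}(\delta_v+\varepsilon)^s\dd\mu\le(1+C\eta)\,x^s .\label{eq:step2}
\end{gather}
\end{corollary}

\begin{proof}
Put $\ell=(j-1)\log(1+\phi)$ and $Y=\ell+(j-1)\delta-\binom{j-1}2(\delta_v-\delta)$. By Proposition~\ref{prop:key} and the inequality $\delta^2\le\int\phi^2\dd\mu$, the functions $\ell$ and $Y$ are bounded by $C$, and $|\int Y\dd\mu|$, $\int Y^2\dd\mu$ and $\int\ell^2\dd\mu$ are at most $Ck^2\eta x$. The left side of~\eqref{eq:step1} is at most $|\int(e^Y-1)\dd\mu|$, which proves~\eqref{eq:step1}.

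For~\eqref{eq:step2}, let $z=(\delta_v-\delta)/x\in[-1,C]$. We integrate $e^\ell(1+z)^s\le1+\ell+sz+C(\ell^2+z^2)$ and use~\eqref{eq:key} and $\int\ell\dd\mu\le0$.
\end{proof}

\subsection{The volume estimate}

\begin{theorem}[Intrinsic volumes from the first two]\label{thm:main}
There is an absolute constant $C$ such that, for every zonoid in $\R^m$ and every $1\le j\le m$,
\[
\left|R_j-e^{-\binom j2\delta}\right|\le C\left(\Delta^{3/2}+m^{-4/3}\right).
\]
\end{theorem}

\begin{proof}
Let $\mathcal D(Z)\le1$ be the maximum of the left side over $j$. We may assume that $m$ is large. Take $p=216$, $\varepsilon=m^{-3}$ and $k_0=\lceil m^{1/36}\rceil$, so that~\eqref{eq:x} holds in every dimension $k\ge k_0$. We show, by induction on $k$ from $k_0$ to $m$, that every zonoid in dimension $k$ satisfies
\begin{equation}\label{eq:ind}
\mathcal D(Z)\le A\,U_k(x),\qquad U_k(x):=k^3x^{3/2}+k_0^2k^{1/18}x^{1/2},
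\end{equation}
where $x=\delta+\varepsilon$ and $A$ is an absolute constant. For $k=k_0$ this follows from Lemma~\ref{lem:rough} and Proposition~\ref{prop:w}--(1).

Let $k>k_0$ and let $c_0\le1$ be a small absolute constant. If $k\sqrt x>c_0$, then~\eqref{eq:ind} holds as soon as $A\ge c_0^{-3}$. Otherwise Corollary~\ref{cor:step} applies with $L=1$. By~\eqref{eq:eta}, for $c_0$ small and $m$ large, the factor $1+C\eta$ in~\eqref{eq:step2} is at most $1+\frac1{36k}$. The recursion~\eqref{eq:rec} and the induction hypothesis give
\[
\mathcal D(Z)\le A\left(1+\frac1{36k}\right)U_{k-1}(x)+C\left(k^2x^{3/2}+x\right).
\]
Now $U_{k-1}\le(1-\frac1{18k})U_k$, and $k^2x^{3/2}+x\le U_k(x)/k$ because $k\sqrt x\le1$. So~\eqref{eq:ind} holds if $A\ge36C$.

For $k=m$, let $y=m^2x\le4\Delta+1/m$. Then $U_m(x)\le y^{3/2}+4m^{-8/9}y^{1/2}\le5y^{3/2}+4m^{-4/3}$, which concludes the proof.
\end{proof}

\begin{corollary}[Asymptotic equality in Urysohn's inequality]\label{cor:criterion}
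Along any sequence of zonoids, $R\to1$ if and only if $\Delta\to0$. If $\Delta\to\infty$, then $R\to0$.
\end{corollary}

\begin{proof}
If the dimensions are bounded, use $\delta\le1-R\le4m^2\sqrt\delta$. Passing to subsequences, we may thus assume $m\to\infty$. Then $\Delta\to0$ implies $R\to1$ by Theorem~\ref{thm:main}.

Now fix a small $d>0$ and suppose that $\Delta\ge d$ and $w_1=1$. Let $t=\sqrt{d/\Delta}$. The zonoid $Z_t=tZ+(1-t)B_m$ has direction law $\sigma+t\nu$, so $\Delta(Z_t)=d$ by~\eqref{eq:energy}. For large $m$, the Brunn--Minkowski inequality and Theorem~\ref{thm:main} give $R(Z)^t\le R(Z_t)\le e^{-d/2}$. Hence $R(Z)\le\exp(-\frac12\sqrt{d\Delta})$, which proves the remaining assertions.
\end{proof}

Isoperimetric problems for sums of segments are studied in~\cite{JL}. In high dimension we obtain the following threshold.

\begin{corollary}[Zonotopes]
Let $m\to\infty$. There are sums of $n=n(m)$ segments in $\R^m$ with $R\to1$ if and only if $n/m^2\to\infty$. If $n/m^2\to0$, then $R\to0$ for all such sums.
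\end{corollary}

\begin{proof}
For such a sum $\iint a^6\dd\mu\dd\mu\ge1/n$, so $\delta\ge\alpha_3(1/n-15/m^3)$. For $n$ unit segments with iid uniform directions, \eqref{eq:wj} gives $\EE\delta=1/n$. We conclude by Corollary~\ref{cor:criterion}.
\end{proof}

\begin{remark}
For the ellipsoid with semi--axes $\sqrt{1+z},1,\ldots,1$, Proposition~\ref{prop:w}--(2) gives, as $m\to\infty$, $\Delta\to z^2/4$ and
\[
R\to\sqrt{1+z}\,e^{-z/2}=\exp\left(-z^2/4+z^3/6+O(z^4)\right).
\]
So the exponent $3/2$ in Theorem~\ref{thm:main} cannot be increased. We make no such claim for $4/3$.
\end{remark}

\section{Application to random determinants}

In this section $m\to\infty$ and $Z=\EE\seg X$. We first show that, under~\eqref{eq:H}, the parameter $\eta$ is small for every projection that loses little mean width.

\begin{lemma}\label{lem:proj}
Assume~\eqref{eq:H} and fix $p$ and $\tau,M>0$. Let $E$ be a subspace of dimension $k\ge\tau m$ such that the projection $Z_E$ of $Z$ onto $E$ satisfies $w_1(Z_E)\ge(1-M/m)w_1(Z)$. Then the direction law $\mu_E$ of $Z_E$ has $\eta(\mu_E)=o(1/m)$, uniformly in $E$.
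\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto $E$, $Y=X/\sqrt m$, $r=\|PY\|$ and $\bar r=\EE r$. Then
\[
\bar r=\frac{w_1(Z_E)}{w_1(Z)}\ \EE\|Y\|\int\|P\theta\|\dd\sigma .
\]
By the Poincar\'e inequality on $S^{m-1}$, the square of the last factor is at least $\frac km-\frac1{m-1}$. Also $\EE\|Y\|=1-O(1/m)$ and $\EE r^2=k/m$. Hence $\Var r=k/m-\bar r^2=O(1/m)$. Put $t=((1+K(X))/m)^{1/4}$. Then $t\to0$, and $\PP(r\le t)=O(1/m)$ by Chebyshev's inequality.

Let $A$ be a traceless symmetric matrix on $E$ of norm one, and let $u\in E$ be a unit vector. Both $\EE\langle AY,Y\rangle^2$ and $\EE\langle u,Y\rangle^4$ are at most $t^4/m$, and both $|\langle AY,Y\rangle|$ and $\langle u,Y\rangle^2$ are at most $r^2$. We split the expectations below according to $r\le t$ or $r>t$, and use the Cauchy--Schwarz inequality in the second one:
\begin{align}
\int\langle Av,v\rangle^2\dd\mu_E&=\frac1{\bar r}\,\EE\frac{\langle AY,Y\rangle^2}{r^3}=O(t/m),\label{eq:pa}\\
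\int\langle u,v\rangle^2\dd\mu_E-\frac1{m\bar r^2}&=\frac1{\bar r^2}\,\EE\left[\langle u,Y\rangle^2\,\frac{\bar r-r}r\right]=O(t/m).\label{eq:pb}
\end{align}
Since $1/(m\bar r^2)=1/k+O(m^{-2})$, \eqref{eq:pb} settles the case $j=l=1$ in the definition of $\eta$.

Let now $\nu$ and $\lambda$ refer to $\mu_E$, and let $\Lambda_j$ be the supremum of $\int\langle T,v^{\otimes j}\rangle^2\dd\lambda$ over $\|T\|=1$. For $j\ge2$, decompose orthogonally $T=T^0+k^{-1/2}I\otimes T^1$, where $T^0$ is traceless in its first two indices. Applying~\eqref{eq:pa} to the slices of $T^0$ gives $\int\langle T^0,v^{\otimes j}\rangle^2\dd\lambda=o(1/m)$. Thus $\Lambda_j\le o(1/m)+2\Lambda_{j-2}/k$. As $\Lambda_0=2$ and $\Lambda_1=O(1/m)$, we get $\Lambda_2=O(1/m)$ and $\Lambda_j=o(1/m)$ for $3\le j\le p$.

The Cauchy--Schwarz inequality now settles the cases $\max(j,l)\ge3$. If $j+l=3$, the integral vanishes. If $j=l=2$, the product of the two trace parts is constant on the sphere and has $\nu$--integral zero. The other three products contain a traceless factor and contribute $o(1/m)$.
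\end{proof}

\begin{theorem}[The volume for all values of $\Delta$]\label{thm:bounded}
Under~\eqref{eq:H}, we have $R(Z)-e^{-\Delta(Z)}\to0$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:criterion} and a passage to subsequences, we may assume $m^2\delta(Z)\le M-1$ for a constant $M$. Fix $\tau\in(0,1)$, and let $n=\lceil\tau m\rceil$, $p=6$ and $\varepsilon=n^{-3}$.

We define random zonoids $Z_m,Z_{m-1},\ldots$ as follows. We start from $Z_m=Z/w_1(Z)$. Given $Z_k$, we draw $v$ from its direction law $\mu_k$ and let $Z_{k-1}=P_vZ_k$. Put $\omega_k=w_1(Z_k)$, $\delta_k=\delta(Z_k)$, $W_m=1$ and $W_{k-1}=W_k(\omega_{k-1}/\omega_k)^{k-1}$. We stop at the first index $J$ that equals $n$ or at which one of the inequalities
\begin{equation}\label{eq:stop}
m^2\delta_k\le M,\qquad-m\log\omega_k\le M+1,\qquad\log W_k\le1
\end{equation}
fails. For $k>J$, Lemma~\ref{lem:proj} gives $\eta(\mu_k)=o(1/m)$, with a deterministic bound.

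By Proposition~\ref{prop:key}, before stopping, the increments of the three processes in~\eqref{eq:stop} have conditional second moments $o(1/m)$. Their conditional means are at most $o(1/m)$, $(M+o(1))/m$ and $0$ respectively. There are fewer than $m$ steps, so Doob's maximal inequality gives $\PP(J>n)\to0$. The bound $|\phi|\le C\eta$ also gives $W_J\le3$ for large $m$.

By~\eqref{eq:rec}, $R(Z)=\EE[W_JR(Z_J)]$. Summing~\eqref{eq:step1} over the steps, we get $e^{-\Delta(Z)}=\EE[W_Je^{-\Delta(Z_J)}]+o(1)$. If $J=n$, the first bound in~\eqref{eq:key} gives $\Delta(Z_n)\le CM\tau^2$ for large $m$, with $C$ absolute. Applying Theorem~\ref{thm:main} to $Z_n$, we obtain
\[
\limsup_{m\to\infty}\left|R(Z)-e^{-\Delta(Z)}\right|\le C(M\tau^2)^{3/2}.
\]
It remains to let $\tau\to0$.
\end{proof}

\begin{remark}
The condition $K(X)=o(m)$ cannot be dropped. Let $X$ be uniform on the union of the spheres of radius $\sqrt m$ in two orthogonal subspaces of dimension $m/2$. Then $\Delta\to3/16$ by~\eqref{eq:energy}. But $Z$ is a multiple of $B_{m/2}\times B_{m/2}$, for which $R$ is of order $m^{-1/2}$.
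\end{remark}

\begin{theorem}[Expected absolute determinants]\label{thm:det}
Assume~\eqref{eq:H}, and assume that the variables $N^2$ and $H^4$ given by~\eqref{eq:NH} are uniformly integrable. Then $\Delta=(\EE H^4-3)/16+o(1)$, and~\eqref{eq:C} holds.
\end{theorem}

\begin{proof}
Let $\xi$ be a standard Gaussian vector. By Proposition~\ref{prop:w}--(3),
\begin{equation}\label{eq:detR}
\EE|\det(X_1,\ldots,X_m)|=D_m\left(\frac{\EE\|X\|}{\EE\|\xi\|}\right)^mR(Z).
\end{equation}
We have $\sqrt{1+u}=1+\frac u2-\frac{u^2}8+O(u^2\min(1,|u|))$ for $u\ge-1$. With $u=N/\sqrt m$, uniform integrability gives $(\EE\|X\|/\sqrt m)^m=\exp(-\EE N^2/8+o(1))$. For $\xi$ we have $\EE N^2=2$. By Theorem~\ref{thm:bounded}, it only remains to compute $\Delta$ from~\eqref{eq:energy}.

The matrix $\nu_2$ is traceless. For a traceless symmetric $A$ of norm one,
\[
m\langle\nu_2,A\rangle=\frac{\sqrt m}{\EE\|X\|}\,\EE\left[\langle AX,X\rangle\left(\frac{\sqrt m}{\|X\|}-1\right)\right].
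\]
The event $\|X\|^2\ge m/2$ contributes $O(\sqrt{K(X)\,\EE N^2/m})=o(1)$. Its complement has probability $o(1/m)$, and there the integrand is at most $m$ in absolute value. Hence $m\|\nu_2\|\to0$.

Let $\Omega=\{m/2\le\|X\|^2\le2m\}$. Outside $\Omega$ we have $|N|\ge\sqrt m/2$ and $\|X\|/\sqrt m\le CN^2/m$. So the complement of $\Omega$ contributes a mass $o(1/m)$ to $\mu$. For $n=4,6$ we thus have, in norm,
\[
\int\theta^{\otimes n}\dd\mu=m^{-n/2}\,\EE\left[g_n(X)X^{\otimes n}\right]+o(1/m),\qquad g_n:=1_\Omega\,\frac{\sqrt m}{\EE\|X\|}\left(\frac{\|X\|}{\sqrt m}\right)^{1-n}.
\]
The functions $g_n$ are bounded and tend to $1$ in probability. The squared norm of the main term is
\[
m^{-2}\,\EE\left[g_n(X_1)g_n(X_2)\,H^4\,(H^2/m)^{(n-4)/2}\right].
\]
Here $H^2/m$ is at most $4$ on $\Omega\times\Omega$ and tends to $0$ in probability. By uniform integrability, $m^2\iint a^4\dd\mu\dd\mu=\EE H^4+o(1)$ and $m^2\iint a^6\dd\mu\dd\mu=o(1)$. By~\eqref{eq:welch}, it follows that $m^2\|\nu_4\|^2=\EE H^4-3+o(1)$ and $m^2\sup_{j\ge3}\|\nu_{2j}\|^2=o(1)$. Since $\alpha_2=\frac18$, this gives the value of $\Delta$.
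\end{proof}

\begin{corollary}[Columns with dependent entries]\label{cor:examples}
Let $q_m:=\EE|\det(X_1,\ldots,X_m)|/D_m$.
\begin{enumerate}
\item If the entries $X^{(i)}$ of $X$ are $6$--wise independent, with mean $0$, variance $1$ and uniformly bounded eighth moments, then $q_m\sim\exp\left(-\frac1{8m}\sum_i(\EE(X^{(i)})^4-3)\right)$.
\item If $X$ is uniform among the vectors with $s$ entries equal to $\pm\sqrt{m/s}$ and the others zero, and $m/s^2=O(1)$, then $q_m\sim\exp\left(\frac14-\frac m{16s^2}\right)$.
\item If $X=\sqrt m\,\theta_1\otimes\cdots\otimes\theta_d$, with $d$ fixed, independent uniform $\theta_i\in S^{m_i-1}$, $m=m_1\cdots m_d$ and $\min m_i\to\infty$, then $q_m\to\exp\left(\frac14-\frac{3^d-3}{16}\right)$.
\item If the entries of $X$ are $4$--wise independent uniform signs, then all limit points of $q_m$ lie in $[e^{-1/8},e^{1/4}]$. Both endpoints occur.
\end{enumerate}
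\end{corollary}

\begin{proof}
In item 1, the relevant moments involve at most six entries at a time, so they are the same as for independent entries. Thus $K(X)$, $\EE N^4$ and $\EE H^6$ are bounded, $\EE H^4\to3$ and $\EE N^2=\frac1m\sum_i(\EE(X^{(i)})^4-1)$. In the other items $N=0$.

In item 2, the diagonal and off--diagonal parts of $\langle AX,X\rangle$ are uncorrelated, and $K(X)\le2+m/s$. Let $h=s^2/m$. Then $\sqrt h\,H$ is a sum of $O$ independent signs, where $O$ is hypergeometric with mean $h$. Hence $\EE H^4=(3\EE[O(O-1)]+h)/h^2=3+1/h+o(1)$ and $\EE H^6\le15\,\EE O^3/h^3$, which is bounded.

In item 3, $\EE H^4\to3^d$ and $\EE H^6\le15^d$. The number $K(X)$ is the norm, on functions of mean zero, of the integral operator with kernel $\langle X_1,X_2\rangle^2=m^2\prod_i\langle\theta_i,\theta_i'\rangle^2$. The non--zero eigenvalues of the $i$--th factor are $1/m_i$, on constants, and $2/(m_i(m_i+2))$. So $K(X)=2m/(\min m_i+2)=o(m)$.

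In item 4, $K(X)\le2$, so $q_m=e^{1/4-\Delta}+o(1)$ by Theorem~\ref{thm:bounded} and~\eqref{eq:detR}. Let $a=\langle X_1,X_2\rangle/m$. Then $\EE a^2=1/m$ and $\EE a^4=3/m^2-2/m^3$, so $\nu_2=0$ and $\|\nu_4\|^2=O(m^{-3})$. Moreover,
\[
\EE a^6\le\EE(a^2-1/m)^2+2\EE a^4/m\le2/m^2+6/m^3 .
\]
Since $\sum_{j\ge3}\alpha_j=\frac38$, we get $\Delta\le\frac38+o(1)$. Independent signs give $\Delta\to0$. For $m=4^j\geq16$, a uniform word of the Kerdock code has $5$--wise independent entries; it has $|a|=1$ with probability $2/m^2$, and $|a|\le m^{-1/2}$ otherwise, see~\cite[Chapters~5 and~15]{MS}. Then $\Delta\to\frac38$.
\end{proof}

\begin{remark}
Multiplying $X$ by an independent sign does not change its zonoid. After rescaling the first coordinate, item 1 therefore applies to the Gaussian zonoids $G(s)=\EE\seg{se_1+\xi}$ of~\cite{Mathis}. It gives $\vol_m(G(s))\sim\sqrt{1+s^2}\,(2\pi)^{-m/2}\kappa_m$, uniformly in $s$. For $d=2$, item 3 concerns the Segre zonoid, studied in~\cite{BL,LM} with one of the two dimensions fixed.
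\end{remark}

\section{Invertibility}\label{sec:sing}

For an even probability measure $\mu$ on $S^{k-1}$, let $\Sigma(\mu)$ be the probability that $k$ independent samples of $\mu$ are linearly dependent. We follow the plan of Theorem~\ref{thm:main}: a rough bound, and then an induction on the dimension.

\begin{lemma}\label{lem:sing1}
For every $\gamma>0$ there is an integer $d\ge1$ such that $\Sigma(\mu)\le\gamma+k^d\delta(\mu)$ in every dimension $k\ge d$.
\end{lemma}

\begin{proof}
Exposing the vectors one at a time, we get $\Sigma\le\sum_{j=1}^{k-1}\sup\mu(E)$, where the supremum is over subspaces $E$ of codimension $j$. We bound $\mu(E)$ by $\int f\dd\mu$, for a non--negative polynomial $f$ equal to $1$ on $E$. Choose $j_0$ with $\sum_{j>j_0}60/j^2\le\gamma/4$.

For $j>j_0$, take $f=(1-\frac kj\|P\theta\|^2)^4$, where $P$ is the projection onto $E^\perp$. By Jensen's inequality, $\int f\dd\sigma\le\EE(1-\chi_j^2/j)^4\le60/j^2$.

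For $j\le j_0$, take $f=g(\sqrt k\langle u,\theta\rangle)^2$, where $u\perp E$ is a unit vector and $g$ is a polynomial with $g(0)=1$ and Gaussian second moment less than $\gamma/(4j_0)$. Such a $g$ exists because the orthonormal Hermite polynomials satisfy $\sum_nh_n(0)^2=\infty$. For large $k$ we have $\int f\dd\sigma\le\gamma/(4j_0)$.

In both cases $f$ has bounded degree, and its coefficient tensors have norm at most a power of $k$. By~\eqref{eq:energy}, $|\int f\dd\nu|\le k^{d'}\sqrt\delta$ for some $d'=d'(\gamma)$. Thus $\Sigma\le\gamma/2+k^{d'+1}\sqrt\delta\le\gamma+k^{2d'+2}\delta/(2\gamma)$ for large $k$.
\end{proof}

\begin{lemma}\label{lem:sing2}
Let $k_0\le m$ be large in terms of $p$, with $k_0^{-p/2}\le m^{-3}$, and let $\gamma>0$. Suppose that $\Sigma\le\gamma+m^{3/2}\delta$ for all measures in dimension $k_0$. Then $\Sigma\le\gamma+C_p(\Delta+1/m)$ for all measures in dimension $m$.
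\end{lemma}

\begin{proof}
Let $x=\delta+m^{-3}$. We show, by induction on $k$ from $k_0$ to $m$, that
\[
\Sigma\le\gamma+A\left(k^2+m^{3/2}k^{1/2}\right)x ,
\]
where $A\geq1$ depends only on $p$. For $k=k_0$ this is the hypothesis.

Let $k>k_0$ and let $c_0$ be small in terms of $p$. If $k^2x>c_0$, it suffices to have $A\ge1/c_0$. Otherwise~\eqref{eq:key} and~\eqref{eq:eta} give $\int(\delta(\mu^v)+m^{-3})\dd\mu\le(1+\frac1{4k})x$. Condition on the first vector $v$. If no other vector equals $\pm v$, the family is dependent exactly when the normalized projections of the others are. By Lemma~\ref{lem:mom}--(1), two samples agree up to sign with probability at most $Cx$. Hence
\[
\Sigma(\mu)\le\int\Sigma(\mu^v)\dd\mu(v)+Ckx\le\gamma+A\left(k^2-k+m^{3/2}k^{1/2}\right)x+Ckx ,
\]
which closes the induction if $A\ge C$.
\end{proof}

\begin{theorem}[Probability of singularity]\label{thm:sing}
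There are an absolute constant $C$ and a sequence $\varepsilon_m\to0$ such that $\Sigma(\mu)\le C\Delta(\mu)+\varepsilon_m$ for every even probability measure $\mu$ on $S^{m-1}$.
\end{theorem}

\begin{proof}
Fix $\gamma>0$ and take $d$ from Lemma~\ref{lem:sing1}. For large $m$, Lemma~\ref{lem:sing2} applies with $k_0=\lfloor m^{1/d}\rfloor$ and $p=8d$. It gives $\Sigma\le\gamma+C_\gamma(\Delta+1/m)$ in all large dimensions $m$.

To remove the dependence of the constant on $\gamma$, we use this bound in dimension $k_0=\lceil\sqrt m\rceil$. For large $m$ it reads $\Sigma\le2\gamma+m^{3/2}\delta$. Lemma~\ref{lem:sing2} with $p=12$ now gives $\Sigma\le2\gamma+C(\Delta+1/m)$ in dimension $m$, with $C$ absolute, as soon as $m$ is large in terms of $\gamma$. Since $\gamma$ is arbitrary, the result follows.
\end{proof}

Changing the signs of the columns does not affect invertibility, so this proves Theorem~\ref{D}.

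\begin{corollary}[Sign matrices with limited independence]
An $m\times m$ matrix with iid columns, each made of $6$--wise independent uniform signs, is invertible with probability tending to $1$. This is false for $5$--wise independent signs.
\end{corollary}

\begin{proof}
As in Corollary~\ref{cor:examples}--(4), we have $\nu_2=0$ and $\|\nu_4\|^2=O(m^{-3})$. Now also $\EE a^6\le15/m^3$. Thus $\Delta=O(1/m)$, and Theorem~\ref{thm:sing} applies. The Kerdock code has $m^2/2$ words up to sign, so two of the $m$ columns agree up to sign with probability tending to $1-1/e$.
\end{proof}

\end{document}
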